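# On the sets of common fixed points of (e)-paracontracting pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pott (M. Pott, Linear Algebra Appl. 283 (1998) 1–33) proved a convergence theorem for asynchronous iterations with (e)-paracontracting pools, in which the norm may vary with the fixed point. He observed that the sets of fixed points need not be convex. We ask which sets occur. For such a pool on a closed convex subset of $\mathbb R^n$, continuous or not, the set of common fixed points is shown to be empty or a retract of $\mathbb R^n$. Hence a finite pool of this kind has a common fixed point as soon as any $n+1$ or fewer of its operators have one. For compact polyhedra the question is settled up to piecewise linear homeomorphism, with $n$ unrestricted: exactly the collapsible polyhedra occur, and all of them occur with norms arbitrarily close to the 1-norm. The pairs of compact polyhedra belonging to a pool and a subpool are classified in the same sense. For polyhedra of dimension at most two, collapsibility is necessary even if only a homeomorphism is required.

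*Keywords:* Paracontractions; Asynchronous iterations; Sets of fixed points; Collapsibility

## 1. Introduction

Ref. [14] deals with asynchronous iterations

$$x(j+1):=G^{k(j)}\big(x(s^1(j)),\dots,x(s^{m_{k(j)}}(j))\big),\qquad j=0,1,\dots, \tag{1}$$

for finding a common fixed point of a pool $\mathcal G=\{G^k\mid k\in\mathbb K\}$. In the earlier theory of Elsner, Koltracht and Neumann [7], one norm measures the progress towards all fixed points, and this forces the set of solutions to be convex. Pott allows a separate norm for each fixed point $\xi$. For an operator with one argument, his essential requirement is

$$\|G(x)-\xi\|_\xi<\|x-\xi\|_\xi\qquad\text{if } G(\xi)=\xi,\ G(x)\ne x. \tag{2}$$

The norms are uniformly equivalent, but neither they nor the operators have to vary continuously. His main theorem states that every confluent iteration (1) with such an *(e)-paracontracting* pool converges to a common fixed point, if there is one. His Example 3.1 has a nonconvex set of fixed points, the part of a square lying below a hyperbola.

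How far from convex can these sets be? The answer determines which solution sets are within the reach of the convergence theorem. We assume throughout that the domain is closed and convex. Without convexity, the identity on an arbitrary closed set would be an example.

In Section 2 we derive an intersection property of the set of common fixed points. It no longer mentions the operators, and all our necessary conditions follow from it. We also give examples, among them sparse vectors and solutions of complementarity conditions.

In Section 3 we prove that a nonempty set of common fixed points is a retract of $\mathbb R^n$. So no choice of norms or of discontinuous operators produces a disconnected set or a set with a hole. A Helly-type test for the existence of a common fixed point follows.

Section 4 contains a finer obstruction. If the set of common fixed points is a compact polyhedron, then it is *collapsible*: a triangulation of it can be reduced to a vertex by successively removing simplices through free faces. Moreover, if the common fixed points of a subpool also form a compact polyhedron, the larger polyhedron collapses to the smaller one.

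In Section 5 we show that, up to piecewise linear (PL) homeomorphism, compact polyhedra are subject to no other restriction. This gives the main result, Theorem 5.1.

We know of no earlier structure theory for these sets beyond Pott's example. For paracontractions in one norm they are convex (see, e.g., Ref. [8]). For nonexpansive maps in one norm, Bruck [5] proved that they are nonexpansive retracts, under hypotheses which hold in finite dimensions. Contractibility for certain continuous quasi-nonexpansive maps is studied in Ref. [10]. Collapsibility has been related to injective metrics by Isbell [11] and Mai and Tang [13], to median convexity by van de Vel [16], to CAT(0) metrics by Adiprasito and Benedetti [2], and to PL free contractions by Gorelov [9]. Condition (2) comes with none of these structures. The closest result to Section 4 is the theorem of Ref. [1] on convex complexes, which we extend. Our classification also holds for nonexpansive maps of finite-dimensional normed spaces, where it refines the topological conclusion of Bruck's theorem.

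## 2. A class of nonconvex sets

Let $D\subset\mathbb R^n$ be nonempty, closed and convex. A *field of norms with constant* $c$ assigns a norm $\|\cdot\|_x$ on $\mathbb R^n$ to each $x\in D$, such that $\|z\|_x\le c\|z\|_y$ for all $x,y,z$. A *pool* is a family of operators $G^k:D^{m_k}\to D$, $k\in\mathbb K$, with $m_k\le m$ for some $m$. We put $g^k(x):=G^k(x,\dots,x)$ and

$$\operatorname{Fix}\mathcal G:=\{\xi\in D\mid g^k(\xi)=\xi\ \ \forall k\in\mathbb K\}.$$

For the empty pool this set is $D$.

**Definition 2.1** (Ref. [14], Definition 3.2(iv)). A pool is *(e)-paracontracting* with respect to a field of norms if the following holds for each $\xi\in D$. For the indices $k$ with $g^k(\xi)=\xi$ there is an equicontinuous family of functions $\omega^k_\xi:D^{m_k}\to[0,1]$ with

$$\|G^k(x^1,\dots,x^{m_k})-\xi\|_\xi\le\omega^k_\xi(x^1,\dots,x^{m_k})\max_l\|x^l-\xi\|_\xi .$$

Further, for each $(x^1,\dots,x^m)\in D^m$, the values $\omega^k_\xi(x^1,\dots,x^{m_k})$ are bounded away from one over those $k$ for which $G^k(x^1,\dots,x^{m_k})$ differs from one of its arguments.

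**Remark 2.1.** In such a pool each $g^k$ satisfies (2). Conversely, a finite pool of continuous one-point operators satisfying (2) is (e)-paracontracting: take

$$\omega^k_\xi(x):=\frac{1+\|G^k(x)-\xi\|_\xi}{1+\|x-\xi\|_\xi}.$$

Let $|\cdot|$ be the Euclidean norm. After multiplying all norms by a common factor, we may assume in the general arguments that

$$|z|\le\|z\|_x\le\gamma|z|\qquad\forall x\in D,\ z\in\mathbb R^n,$$

for some $\gamma\ge1$. We write

$$f_\xi(x):=\|x-\xi\|_\xi,\qquad B(\xi,r):=\{x\in\mathbb R^n\mid f_\xi(x)\le r\}.$$

Each $f_\xi$ is convex and has Lipschitz constant $\gamma$.

**Definition 2.2.** Let $F\subset D$ be nonempty and closed. An *$F$-region* is a nonempty set of the form

$$K=D\cap B(\xi_1,r_1)\cap\dots\cap B(\xi_q,r_q),\qquad q\ge0,\ \xi_i\in F,\ r_i\ge0 .$$

We call $F$ *(e)-convex* if it meets every $F$-region.

For one norm and $D=\mathbb R^n$, these are the existence sets of best coapproximation (cf. Ref. [6]).

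**Lemma 2.1.** *A nonempty set $F$ is (e)-convex in each of the following cases:*

(i) *$F$ is the set of common fixed points of an (e)-paracontracting pool on $D$, or of a subpool of it.*

(ii) *$F$ is the set of fixed points of a continuous map $G:D\to D$ with $f_\xi(G(x))\le f_\xi(x)$ for all $\xi\in F$, $x\in D$.*

**Proof.** (i) If $\xi_j\in F$ and $\xi_j\to x$, then $|g^k(x)-\xi_j|\le\gamma|x-\xi_j|\to0$ for each operator of the subpool. Hence $F$ is closed. Let $K$ be an $F$-region. By (2), $g^k(K)\subset K$. Choose $\xi\in F$ and let $x$ minimize $f_\xi$ on $K$. Then (2) forces $g^k(x)=x$ for all these $k$.

(ii) $F$ is closed, and a region with $q\ge1$ is compact, convex and invariant under $G$. Brouwer's theorem applies. $\square$

**Example 2.1.** If $c=1$, then $\operatorname{Fix}\mathcal G$ is convex. Indeed, if $x$ lies between common fixed points $\xi,\eta$ and $g^k(x)\ne x$, then

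$$\|\xi-\eta\|\le\|g^k(x)-\xi\|+\|g^k(x)-\eta\|<\|x-\xi\|+\|x-\eta\|=\|\xi-\eta\|.$$

**Example 2.2.** Let $1\le s<n$, and let $\theta(x)$ be the $(s+1)$th largest of the numbers $|x_i|$. The fixed points of the soft-thresholding operator

$$G(x)_i:=\operatorname{sign}(x_i)\max\{|x_i|-\theta(x),0\}$$

are the vectors with at most $s$ nonzero entries. Let $\|\cdot\|_\xi$ be the 1-norm with weight $1/(s+1)$ on the support of $\xi$ and weight $1$ elsewhere.

Let $\xi$ be fixed and $\theta(x)>0$. Outside the support of $\xi$, no modulus increases and at least one drops by $\theta(x)$. The remaining coordinates add at most $s\theta(x)/(s+1)$ to the distance from $\xi$. Thus $\{G\}$ is (e)-paracontracting on $\mathbb R^n$.

**Example 2.3.** Let $\mathcal C$ be a set of triples $(i,j,a)$ with $1\le i<j\le N$ and $a\in\{0,1\}$. We call

$$X=\{x\in[0,1]^N\mid (x_i-a)x_j=0\ \ \forall(i,j,a)\in\mathcal C\} \tag{3}$$

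a *triangular complementarity set*. It contains $0$ and is a union of faces of the cube. Let $G^{(i,j,a)}:[0,1]^N\to[0,1]^N$ move $x_i$ towards $a$ and $x_j$ towards $0$, both by the amount $t=\min\{|x_i-a|,x_j\}$. For $\varepsilon>0$ with $N\varepsilon<1$, put

$$\|z\|_\xi:=\sum_{l=1}^N w_l(\xi)|z_l|,\qquad w_l(\xi):=\begin{cases}1+l\varepsilon&\text{if }\xi_l=0,\\ 1-l\varepsilon&\text{if }\xi_l\ne0.\end{cases} \tag{4}$$

Let $\xi$ be a fixed point of $G^{(i,j,a)}$, and let $t>0$.

- If $\xi_j=0$, then $|x_j-\xi_j|$ drops by $t$, while $|x_i-\xi_i|$ grows by at most $t$. Here $w_j(\xi)>w_i(\xi)$.
- If $\xi_j\neq0$, then $\xi_i=a$, and the two coordinates exchange their roles. Here $w_i(\xi)>w_j(\xi)$.

So (2) holds, and these operators form an (e)-paracontracting pool whose set of common fixed points is $X$. They are also nonexpansive in the 1-norm, since in the coordinates $u=|x_i-a|$, $v=x_j$ they read $(u,v)\mapsto((u-v)_+,(v-u)_+)$.

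## 3. Retractions and the existence of common fixed points

For discontinuous operators, the limit of an iteration need not depend continuously on the initial vector. We therefore construct a retraction from Definition 2.2 alone. Let $d(x)$ denote the Euclidean distance from $x$ to $F$.

**Theorem 3.1.** *Let $F\subset D$ be (e)-convex and $0<\varepsilon\le1$. There is a continuous map $R:D\to F$, equal to the identity on $F$, such that*

$$f_\xi(R(x))\le f_\xi(x)+\varepsilon\,d(x)\qquad\forall x\in D,\ \xi\in F. \tag{5}$$

*In particular, $F$ is a retract of $\mathbb R^n$, and so it is contractible and locally contractible.*

**Proof.** The proof has three parts.

**I.** Let $y\in D$. The compact sets $F\cap B(\xi,f_\xi(y))$, $\xi\in F$, have the finite intersection property, because $y$ lies in all these balls. Hence there is a point $\pi(y)\in F$ with

$$f_\xi(\pi(y))\le f_\xi(y)\qquad\forall\xi\in F.$$

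**II.** Let $0<\delta\le1/(2n)$. The sets $\{x\in D\setminus F\mid\gamma|x-y|<\delta d(x)\}$, $y\in D\setminus F$, form an open cover of $D\setminus F$. Take a subordinate locally finite partition of unity $(\varphi_y)$ and define

$$S_\delta(x):=\sum_y\varphi_y(x)\pi(y)\quad(x\notin F),\qquad S_\delta(x):=x\quad(x\in F).$$

If $\varphi_y(x)>0$, then $f_\xi(\pi(y))\le f_\xi(y)\le f_\xi(x)+\delta d(x)$. By convexity,

$$f_\xi(S_\delta(x))\le f_\xi(x)+\delta d(x)\le(1+\delta)f_\xi(x)\qquad\forall\xi\in F. \tag{6}$$

This shows that $S_\delta:D\to D$ is continuous also at the points of $F$.

For $x\notin F$, Carathéodory's theorem writes $S_\delta(x)$ as a convex combination of at most $n+1$ points $\pi(y)$ with $\varphi_y(x)>0$. One of them, say $\eta$, has weight at least $1/(n+1)$. As $f_\eta(\eta)=0$, we get $f_\eta(S_\delta(x))\le\frac n{n+1}(1+\delta)f_\eta(x)$. Thus for each $x\in D$ there is an $\eta\in F$ with

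$$f_\eta(x)-f_\eta(S_\delta(x))\ge\frac{d(x)}{2n+2}. \tag{7}$$

**III.** Choose $0<\delta_j\le1/(2n)$ with $\sum_j\delta_j\le\varepsilon/(2\gamma)$. Then $\prod_j(1+\delta_j)<2$. Put $x(0):=x$ and $x(j+1):=S_{\delta_j}(x(j))$. By (6), the sequence $f_\xi(x(j))$ converges for every $\xi\in F$, and

$$f_\xi(x(l))\le2f_\xi(x(j))\qquad\forall l\ge j. \tag{8}$$

Choose a subsequence along which $x(j)\to y$ and $x(j+1)\to y'$. Then $f_\xi(y)=f_\xi(y')$ for all $\xi\in F$. So (7) gives, along this subsequence,

$$\frac{d(x(j))}{2n+2}\le\gamma\big(|x(j)-y|+|x(j+1)-y'|\big)\to0 .$$

Hence $y\in F$. By (8) with $\xi=y$, the whole sequence converges to $y$. Define $R(x):=y$.

Using in (8) a point $\xi\in F$ nearest to $x(j)$, we obtain

$$d(x(l))\le2\gamma\,d(x(j))\quad(l\ge j),\qquad |R(x)-x(j)|\le(2\gamma+1)\,d(x(j)).$$

The first estimate with $j=0$, together with (6), yields (5). Since $x(j)$ depends continuously on $x$, the second one gives

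$$\limsup_{x'\to x}|R(x')-R(x)|\le2(2\gamma+1)\,d(x(j))\qquad\forall j.$$

The right side tends to zero, so $R$ is continuous. Composing $R$ with the Euclidean projection onto $D$ gives a retraction of $\mathbb R^n$. $\square$

The convergence theorem of Ref. [14] assumes that a common fixed point exists. This can now be tested on small subpools, just as in the convex case.

**Theorem 3.2.** *Let $\mathcal G$ be an (e)-paracontracting pool on a closed convex set $D\subset\mathbb R^n$. Let $\mathcal G$ be finite, or let one of its operators have a bounded set of fixed points. If any $n+1$ or fewer operators have a common fixed point, then $\mathcal G$ has one.*

**Proof.** We follow the classical derivation of Helly's theorem from Radon's. By compactness it suffices to treat finite pools. Suppose that $G^1,\dots,G^q$ is a minimal subpool without a common fixed point. Then $q\ge n+2$.

For nonempty $I\subset\{1,\dots,n+2\}$, let $F_I$ be the set of common fixed points of the $G^k$ with $k\in\{1,\dots,q\}\setminus I$. These sets are nonempty and increase with $I$. They are contractible by Lemma 2.1 and Theorem 3.1. Extending face by face, we obtain a continuous map from the simplex with vertices $1,\dots,n+2$ into $\mathbb R^n$ which sends each face $I$ into $F_I$.

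By the topological Radon theorem [3], for every continuous map of an $(n+1)$-simplex into $\mathbb R^n$ there are disjoint faces $I,J$ whose images meet. A point of $F_I\cap F_J$ is fixed by $G^1,\dots,G^q$, a contradiction. $\square$

The orthogonal projections onto $n+1$ hyperplanes in general position show that $n+1$ cannot be lowered.

## 4. Collapsibility theorems

Complexes are finite and simplicial unless stated otherwise. A *compact polyhedron* is the union $|\Sigma|$ of a complex $\Sigma$ of straight simplices in some Euclidean space, and $\Sigma$ is then a *triangulation* of it. We write $A*E$ for a join and $A-v$ for the deletion of a vertex $v$.

**Definition 4.1.** (i) If a nonempty simplex $\tau$ is a proper face of exactly one simplex $\sigma$, the removal of $\tau$ and $\sigma$ is an *elementary collapse*. We write $A\searrow A_0$ if a sequence of elementary collapses leads from $A$ to $A_0$. A complex is *collapsible* if it collapses to a vertex. A polyhedron is collapsible if some triangulation of it is.

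(ii) A complex $A$ is *nonevasive* [12] if it is a single vertex, or if it has a vertex $v$ such that $A-v$ and the link of $v$ are nonevasive.

We use the following standard facts (see Refs. [1,12,17]).

(F1) Cones are nonevasive, and so is the join of a nonevasive complex with any complex. Nonevasive complexes are collapsible.

(F2) A cone $v*A$ collapses to $v*A_0$ for every subcomplex $A_0$ of $A$. If $A\searrow A_0$, then $A*E\searrow A_0*E$.

(F3) If the link of $v$ in $A$ is collapsible, then $A\searrow A-v$. If this link collapses to $\Lambda_0$, then $A\searrow(A-v)\cup(v*\Lambda_0)$.

For a set $U$ of nonempty simplices of $\Sigma$, let $\Delta(U)$ be the complex whose vertices are the elements of $U$ and whose simplices are the chains under inclusion. Taking all nonempty simplices gives the barycentric subdivision $\operatorname{sd}\Sigma$. The known result for convex sets is the following.

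**Theorem 4.1** (Adiprasito and Benedetti [1]). *If $|\Sigma|$ is convex, then $\operatorname{sd}\Sigma$ is collapsible.*

A nonempty closed convex set is (e)-convex for the Euclidean norm, by Lemma 2.1(ii) applied to its projection. So Theorem 4.1 is contained in the next result.

**Theorem 4.2.** *Let $F\subset D$ be an (e)-convex compact polyhedron, and let $\Sigma$ be any triangulation of $F$.*

(i) *$\operatorname{sd}\Sigma$ is nonevasive, and hence collapsible.*

(ii) *If a subcomplex $\Sigma_0$ triangulates a set $F_0$ which is (e)-convex for the same domain and field of norms, then $\operatorname{sd}\Sigma\searrow\operatorname{sd}\Sigma_0$.*

As in Ref. [1], we remove the simplices in the order of their distance from a point. We cannot use induction on the dimension, because no field of norms is given on the links. Instead we identify each relevant link with the set of simplices meeting another region. For a closed convex set $K$, put

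$$U(K):=\{\sigma\in\Sigma\mid\sigma\cap K\ne\emptyset\}.$$

**Lemma 4.1.** *Let $\Sigma$ be a complex in $\mathbb R^n$, let $K$ be closed and convex, $\xi\in K\cap|\Sigma|$, and $f(x)=\|x-\xi\|$ for some norm. For $p\in K\cap|\Sigma|$ put*

$$L(p):=\{\tau\in\Sigma\mid p\in\tau,\ \ f(y)<f(p)\text{ for some }y\in\tau\cap K\}.$$

*The simplices not containing $\xi$ can be deleted from $\Delta(U(K))$, one vertex at a time, such that the link of each $\sigma$ at its deletion is either*

(a) *a cone whose apex is a face of $\sigma$, or*

(b) *a join $E*\Delta(L(p))$, where the vertices of the possibly empty complex $E$ are faces of $\sigma$, the point $p\ne\xi$ lies in $K\cap\sigma$, and $L(p)\subset U(K)\setminus\{\sigma\}$.*

*What remains is a cone whose apex is the smallest simplex containing $\xi$.*

**Proof.** For $\sigma\in U(K)$ let $h(\sigma):=\min_{\sigma\cap K}f$. Then $h(\tau)\le h(\sigma)$ if $\sigma\subset\tau$, and $h(\sigma)=0$ exactly if $\xi\in\sigma$. Call $\sigma$ *critical* if the minimum is attained at some point of the relative interior of $\sigma$.

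We go through the positive values $r$ of $h$ in decreasing order. At level $r$, we first delete the noncritical simplices in order of increasing dimension. Then we delete the critical ones in order of decreasing dimension.

Let $\sigma$ be noncritical with $h(\sigma)=r$. Let $M$ be the convex set of minimizers of $f$ on $\sigma\cap K$, and let $\sigma^*$ be the smallest face of $\sigma$ containing $M$. By convexity, $M$ meets the relative interior of $\sigma^*$. So $\sigma^*$ is a proper face of $\sigma$, and it is critical of level $r$.

When $\sigma$ is deleted, its proper faces which are still present are critical of level $r$. Each has a point of $M$ in its relative interior, and is therefore contained in $\sigma^*$. All simplices containing $\sigma$ contain $\sigma^*$ as well. Hence the link is a cone with apex $\sigma^*$.

Now let $\sigma$ be critical of level $r$, with a minimizer $p$ in its relative interior. A simplex contains $p$ exactly if it contains $\sigma$. When $\sigma$ is deleted, the remaining simplices $\tau\supsetneq\sigma$ are those with $h(\tau)<r$. They form $L(p)$, which gives (b). The last assertion is clear. $\square$

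**Proof of Theorem 4.2.**

**I.** Let $K$ be an $F$-region, let $\xi,p\in K\cap F$ be distinct, and let $f=f_\xi$. We claim that for suitable $\rho>0$ and $0\le r<f(p)$ the set

$$K_p:=K\cap B(p,\rho)\cap B(\xi,r) \tag{9}$$

is nonempty and satisfies $U(K_p)=L(p)$.

Choose $\rho$ so small that $B(p,\rho)$ meets only simplices containing $p$. For each $\tau\in L(p)$ choose $y_\tau\in\tau\cap K$ with $f(y_\tau)<f(p)$. For small $t>0$, the finitely many points

$$p+t(\xi-p),\qquad p+t(y_\tau-p)\quad(\tau\in L(p))$$

lie in $K\cap B(p,\rho)$. By convexity, $f$ is less than $f(p)$ at each of them. Let $r$ be the largest of these values.

The first point shows that $K_p\ne\emptyset$, and the others show that $L(p)\subset U(K_p)$. Conversely, a simplex meeting $K_p$ contains $p$ and a point $y\in K$ with $f(y)\le r<f(p)$. This proves the claim. In particular, $K_p$ is an $F$-region.

**II.** We show by induction on the number of elements of $U(K)$ that $\Delta(U(K))$ is nonevasive for every $F$-region $K$.

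Since $F$ is (e)-convex, there is a point $\xi\in K\cap F$. Apply Lemma 4.1 with $f=f_\xi$. The final complex and the links of type (a) are cones. In a link of type (b) we have $L(p)=U(K_p)$, and this set is smaller than $U(K)$. So that link is nonevasive, by induction and (F1). By Definition 4.1(ii), $\Delta(U(K))$ is nonevasive. The choice $K=D$ gives (i).

**III.** For a subcomplex $A$ of $\operatorname{sd}\Sigma$, let $A_0$ consist of those simplices of $A$ whose vertices all belong to $\Sigma_0$. We show by the same induction that $\Delta(U(K))\searrow\Delta(U(K))_0$ for every $F_0$-region $K$. Such a $K$ is also an $F$-region.

Choose $\xi\in K\cap F_0$ and apply Lemma 4.1. The final complex $A$ is a cone with apex in $\Sigma_0$, so $A\searrow A_0$ by (F2). We reinsert the deleted vertices in reverse order. Let $A$ now be the complex after reinserting $\sigma$, let $\Lambda$ be the link of $\sigma$ in $A$, and assume $A-\sigma\searrow(A-\sigma)_0$.

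If $\sigma\notin\Sigma_0$, we use that $\Lambda$ is nonevasive by II. Then (F3) gives

$$A\searrow A-\sigma\searrow(A-\sigma)_0=A_0 .$$

If $\sigma\in\Sigma_0$, all faces of $\sigma$ belong to $\Sigma_0$, and we claim that $\Lambda\searrow\Lambda_0$. In case (a) this is (F2). In case (b) we have $p\in F_0$, so (9) is an $F_0$-region, and the claim follows by induction and (F2). Therefore

$$A\searrow(A-\sigma)\cup(\sigma*\Lambda_0)\searrow(A-\sigma)_0\cup(\sigma*\Lambda_0)=A_0 .$$

The second step is valid because each simplex removed from $A-\sigma$ has a vertex outside $\Sigma_0$, and so does not belong to $\sigma*\Lambda_0$. The choice $K=D$ gives (ii). $\square$

**Remark 4.1.** For star-shaped $|\Sigma|\subset\mathbb R^n$, $n\ge3$, Ref. [1] obtains nonevasiveness after $n-2$ barycentric subdivisions. Lemma 4.1 shows that one suffices. To see this, run the induction of II over all convex polytopes $K$ for which $K\cap|\Sigma|$ is star-shaped, with $\xi$ a centre and $f$ Euclidean.

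Given $p\ne\xi$, put $u=\xi-p$. Choose a cube $W$ centred at $p$ which meets only simplices containing $p$, and in which $K\cap|\Sigma|$ agrees with $p+C$ for a closed cone $C$. Star-shapedness gives $C+su\subset C$ for $s\ge0$. For small $s>0$ put

$$K_p:=K\cap W\cap\{x\mid\langle x-p,u\rangle=s|u|^2\}.$$

Then $K_p\cap|\Sigma|$ is star-shaped about $p+su$. A simplex $\tau\ni p$ lies in $L(p)$ exactly if $\langle y-p,u\rangle>0$ for some $y\in\tau\cap K$. Hence $U(K_p)=L(p)$, as the induction requires.

In low dimensions $F$ need not be embedded as a polyhedron. The next theorem parallels Isbell's result [11] on two-dimensional injective polyhedra.

**Theorem 4.3.** *If an (e)-convex set $F$ is homeomorphic to $|\Sigma|$ for a complex $\Sigma$ of dimension at most two, then $\Sigma$ is collapsible.*

**Proof.** Identify $F$ with $|\Sigma|$. It is contractible by Theorem 3.1. Remove triangles by elementary collapses as long as possible. If none remains, we have reached a contractible graph. This is a tree, and we are done.

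Otherwise let $Y$ be the union of the remaining triangles. Each edge of $Y$ lies in at least two of them. Fix $\xi\in F$, and let $\eta$ maximize $f_\xi$ on $Y$. Then $f_\xi(\eta)>0$. After a subdivision, $\eta$ is a vertex. Its link in $Y$ is a nonempty graph with all degrees at least two, and so contains a cycle $z$.

The link $\Lambda$ of $\eta$ in $\Sigma$ is a graph, so $z\neq0$ in $H_1(\Lambda)$. Since $H_2(F)=0$, the Mayer–Vietoris sequence for $F\setminus\{\eta\}$ and the open star of $\eta$ shows that $H_1(\Lambda)\to H_1(F\setminus\{\eta\})$ is injective. Thus $z$ cannot be contracted in $F\setminus\{\eta\}$.

Now take $R$ from Theorem 3.1 with $\varepsilon=1/2$. For $y\in Y$ and $0<t\le1$ we have $d((1-t)y+t\xi)\le tf_\xi(y)$, and hence

$$f_\xi\big(R((1-t)y+t\xi)\big)\le(1-t/2)f_\xi(y)<f_\xi(\eta).$$

So $(y,t)\mapsto R((1-t)y+t\xi)$ contracts $z$ to $\xi$ within $F\setminus\{\eta\}$, a contradiction. $\square$

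## 5. Complementarity pools and the classification of polyhedra

For the converse we use the pools of Example 2.3. Cubical models of collapsible polyhedra go back to Mai and Tang [13] and van de Vel [16]; see also Ref. [2], Remark 3.3.3. We need models of the form (3) which respect a given subpolyhedron, so we include a construction.

**Lemma 5.1.** *Let $X\subset[0,1]^N$ be a triangular complementarity set, and let $H\subset X$ be a nonempty union of faces of the cube. There is a triangular complementarity set $X^+=(X\times\{0\})\cup Y$ in a cube with additional coordinates $t$, such that*

(i) *$Y$ is a union of faces of that cube, and $Y\cap\{t=0\}=H\times\{0\}$;*

(ii) *there is a PL homeomorphism $Y\to H\times[0,1]$ sending $(x,0)$ to $(x,0)$ for all $x\in H$.*

**Proof.** **I.** Let $\mathcal H$ be the set of nonempty faces of the cube contained in $H$. Introduce a coordinate $t_C\in[0,1]$ for each $C\in\mathcal H$, numbered after the old coordinates. Keep the old conditions and add

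- $(x_i-a)t_C=0$, for each equation $x_i=a$ which holds on $C$;
- $t_Ct_{C'}=0$, if neither of $C,C'$ contains the other.

These conditions have the form (3). Their set of solutions is $(X\times\{0\})\cup Y$, where

$$Y=\{(x,t)\in H\times[0,1]^{\mathcal H}\mid\operatorname{supp}t\text{ is a chain of faces containing }x\}.$$

The empty chain is allowed. This proves (i).

**II.** Write $s(u):=\sum_Cu_C$ and $T:=\{u\in\mathbb R^{\mathcal H}\mid u\ge0,\ s(u)\le1\}$. Triangulate $[0,1]^{\mathcal H}$ by the simplices whose vertices are indicator vectors $1_S$ of nested subsets $S\subset\mathcal H$. Send $0$ to $0$ and, for $S\ne\emptyset$, $1_S$ to $1_S/s(1_S)$.

This defines a simplicial isomorphism onto $T$, triangulated as the cone over the barycentric subdivision of its facet $s(u)=1$. The isomorphism preserves supports. So it induces a PL homeomorphism, fixed on $H\times\{0\}$, from $Y$ to

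$$Y'=\{(x,u)\in H\times T\mid\operatorname{supp}u\text{ is a chain of faces containing }x\}.$$

The set $Y'$ is a union of faces of the polytope $[0,1]^N\times T$.

**III.** Let $\hat C$ be the centre of $C$. Subdivide $H\times[0,1]$ by treating the faces $C\in\mathcal H$ in order of increasing dimension. At each step, regard $C\times[0,1]$ as the cone with apex $(\hat C,1)$ over $(C\times\{0\})\cup(\partial C\times[0,1])$, whose cells have already been defined.

The cells not contained in $H\times\{1\}$ are iterated pyramids over some $C\times\{0\}$. Their apexes $(\hat C',1)$ belong to a chain of faces $C'\supset C$. Consequently, each point of height less than one is in exactly one way a convex combination of a point $(x,0)$ and of apexes belonging to a chain of faces containing $x$. It follows that

$$\Phi(x,u):=\frac1{1+s(u)}\Big(x+\sum_Cu_C\hat C,\ s(u)\Big)$$

is a bijection from $Y'$ onto $H\times[0,1/2]$.

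Since $\Phi$ is projective, it carries the polytopes of $Y'$ onto a polytopal subdivision of $H\times[0,1/2]$ with the same face relations. Matching the barycentric subdivisions of the two complexes gives a PL homeomorphism. It is the identity on $H\times\{0\}$, because $\Phi$ is. Rescaling the interval proves (ii). $\square$

We can now answer the question of Section 1 for compact polyhedra.

**Theorem 5.1.** *For nonempty compact polyhedra $Q\subset P$, the following are equivalent.*

(i) *There are an (e)-paracontracting pool $\mathcal G$ on a closed convex subset of some $\mathbb R^n$ and a subpool $\mathcal G'$, such that $(\operatorname{Fix}\mathcal G',\operatorname{Fix}\mathcal G)$ is a pair of compact polyhedra PL homeomorphic to $(P,Q)$.*

(ii) *$(P,Q)$ has a triangulation $(\Sigma,\Sigma_0)$ such that $\Sigma\searrow\Sigma_0$ and $\Sigma_0$ is collapsible.*

(iii) *For every $c>1$, statement (i) holds with $\mathcal G'=\{G\}$ and $\mathcal G=\{G,Z\}$, where $G,Z:\mathbb R^N\to\mathbb R^N$ are piecewise affine and nonexpansive in the 1-norm, and the field of norms has the form (4) and constant at most $c$.*

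**Proof.** (iii) ⇒ (i) is trivial.

(i) ⇒ (ii). Triangulate both pairs so that the homeomorphism is simplicial. Both sets of fixed points are (e)-convex by Lemma 2.1. Apply Theorem 4.2(ii) to the pair and Theorem 4.2(i) to its smaller member. The barycentric subdivisions then have the required properties.

(ii) ⇒ (iii). If $P$ is a point, take $G=Z=0$ on $\mathbb R$. Otherwise reverse the collapses. This gives complexes $\Sigma^0\subset\Sigma^1\subset\dots\subset\Sigma^q=\Sigma$, where $\Sigma^0$ is a vertex and one of them is $\Sigma_0$. We construct triangular complementarity sets $X_l$ and PL homeomorphisms $\phi_l:|\Sigma^l|\to X_l$ such that

- each simplex is mapped onto a union of faces of the cube;
- $X_l$ is the part of $X_{l+1}$ on which the new coordinates vanish;
- $\phi_{l+1}$ extends $\phi_l$.

We begin with the one-point cube $X_0=[0,1]^0$. Let $\Sigma^{l+1}$ arise by adding a simplex $\sigma$ and its free facet $\tau$. The union $V$ of the other facets of $\sigma$ is a PL ball, with $V=\sigma\cap|\Sigma^l|$ and $\partial V=\partial\tau$. Apply Lemma 5.1 to $X_l$ and $H=\phi_l(V)$, and put $X_{l+1}:=X^+$.

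By that lemma, $Y$ is a PL ball. Its boundary is the union of $H\times\{0\}$ and a second PL ball $H'$ with the same boundary, which corresponds to $(\partial H\times[0,1])\cup(H\times\{1\})$. The set $H'$ is the closure of $\partial Y\setminus(H\times\{0\})$. Since $\partial Y$ and $H\times\{0\}$ are unions of faces of the cube, so is $H'$.

A PL homeomorphism between the boundaries of two PL balls extends to the balls by coning [15]. We use this first to extend $\phi_l|_{\partial\tau}$ to a homeomorphism $\tau\to H'$. We use it again to extend the resulting map $\partial\sigma\to\partial Y$ to $\sigma\to Y$. This defines $\phi_{l+1}$ with the three properties.

In the end we have $X=X_q\subset[0,1]^N$ and some $M\le N$, such that $(P,Q)$ is PL homeomorphic to

$$\big(X,\ X\cap\{x_{M+1}=\dots=x_N=0\}\big).$$

Use the norms (4) on all of $\mathbb R^N$, with $(1+N\varepsilon)/(1-N\varepsilon)\le c$. Let $Z$ replace the last $N-M$ coordinates by zero, and let $\Pi$ be the coordinatewise projection onto $[0,1]^N$. Both satisfy (2) in every weighted 1-norm. Let $G$ consist of $\Pi$, followed by all the operators which Example 2.3 assigns to $X$, in any order.

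Clearly $G$ fixes $X$ pointwise. If $\xi\in X$ and $x\notin X$, no factor of $G$ increases $f_\xi$, and the first factor which moves $x$ decreases it. Hence $X$ is exactly the set of fixed points of $G$, and $G$ satisfies (2). All maps involved are piecewise affine and nonexpansive in the 1-norm. By Remark 2.1, $\{G,Z\}$ is (e)-paracontracting. $\square$

**Corollary 5.1.** *Let $P$ be a nonempty compact polyhedron, and consider (e)-paracontracting pools on closed convex sets of arbitrary finite dimension.*

(i) *$P$ is PL homeomorphic to a polyhedron of the form $\operatorname{Fix}\mathcal G$ if and only if $P$ is collapsible.*

(ii) *If $\dim P\le2$, then $P$ is homeomorphic to a set $\operatorname{Fix}\mathcal G$ if and only if $P$ is collapsible.*

*Both statements also hold for the sets of fixed points of nonexpansive self-maps of closed convex subsets of finite-dimensional normed spaces.*

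**Proof.** Necessity follows from Lemma 2.1 and Theorems 4.2 and 4.3. For sufficiency, use the operator $G$ of Theorem 5.1(iii) with $Q=P$. $\square$

**Remark 5.1.** By Example 2.1, only convex sets occur for $c=1$, whereas every collapsible type occurs for each $c>1$. The dunce hat [18] is a contractible polyhedron of dimension two which is not collapsible. It therefore passes the topological test of Theorem 3.1, but no homeomorphic copy of it is a set of common fixed points. Some restriction on the dimension is needed in Corollary 5.1(ii), since from dimension five on there are noncollapsible polyhedra homeomorphic to balls [4].

**Remark 5.2.** Theorem 4.2(ii) also restricts the position of the fixed points in the domain. If $D$ is a convex polytope and $\operatorname{Fix}\mathcal G$ is a nonempty polyhedron, we may take $F=D$. Then $D$ collapses to $\operatorname{Fix}\mathcal G$.

Several questions are not settled here.

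*Dimension:* The number $N$ in Theorem 5.1 grows rapidly with the number of collapses. What is the least ambient dimension in which a given collapsible polyhedron occurs?

*Norms:* Our realizations use weighted 1-norms. Which polyhedra occur if all norms are differentiable away from the origin, or come from inner products?

*General sets:* We have not classified the nonpolyhedral sets of fixed points. Is every (e)-convex set the set of common fixed points of an (e)-paracontracting pool, possibly for another field of norms? Is it always a Lipschitz retract?
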